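# NONCONVEX ERROR CORRECTION WITH LINEAR REDUNDANCY ON ALMOST ALL SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chartrand showed that a restricted isometry condition allows $\ell^p$ minimization, $0<p\le1$, to correct $r$ errors in a ciphertext of length $m$. For fixed $p$, this condition and its sharp successors all require a redundancy of order $r\log(m/r)$. We prove a multiscale theorem whose one-level case is Chartrand's, and whose hypothesis can be met without the logarithm. It yields ciphers of redundancy $Cr$, with $C$ an absolute constant, for which $\ell^p$ minimization corrects arbitrary errors on all but a fraction $1/r$ of the supports of size $r$, for every $p\in(0,1]$ at once. When $p$ is small enough in terms of $\varepsilon$, and $r\ge 8/\varepsilon$, redundancy $(2+\varepsilon)r$ suffices for every $m$. The factor 2 is optimal.

***Index Terms***— Error correction, nonconvex minimization, restricted isometries, linear codes, random errors.

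## 1. INTRODUCTION

Compressed sensing [1, 2] recovers a sparse vector from a small number of linear measurements. In the coding version of the problem [3], the sparse vector is an error $e\in\mathbb R^m$ with $r$ nonzero entries. The measurements are the parity checks $Be$, and their number is the redundancy of the code. Chartrand [4] studied the decoder

$$\min_d\|d\|_p^p\quad\text{subject to}\quad Bd=Be,\tag{1}$$

where $0<p\le1$. Extending the case $p=1$ of [3], he proved that (1) returns $e$ if the restricted isometry constants of $B$ satisfy

$$\delta_{ar}+3\delta_{(a+1)r}<2,\qquad a=3^{p/(2-p)}.\tag{2}$$

Sharp conditions of this kind were later found by Cai and Zhang [5] for $p=1$, and by Zhang and Li [6] for $\delta_{2r}$ and $p<1$. For Gaussian $B$, Chartrand and Staneva [7] showed that $C_1(p)r+pC_2(p)r\log(m/r)$ checks suffice. Further Gaussian bounds appear in [8, 9].

There are two obstacles to removing the logarithm. Any matrix for which (1) succeeds on *every* support needs at least of order $pr\log(m/r)$ rows when $r\ge2$ and $m/r$ is large [10], so no refinement of the constants in (2) can help. Also, for $p=1$ a Gaussian matrix needs about $2r\log(m/r)$ rows as $r/m\to0$, even for a single error fixed in advance [11].

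We show that for randomly located errors, as in the experiments of [4], a suitable code needs only $O(r)$ checks. The decoder is unchanged, and the error values may be adversarial. The idea is to impose restricted isometry conditions at several resolutions. At a fine resolution, the order required depends only on the number of errors that the preceding resolution fails to separate.

Linear redundancy is known for other decoders, including Prony's method, message passing [12], and peeling [13]. For $p=1$, bounds independent of $m$ but superlinear in $r$ follow from the polytopes of Barvinok, Lee and Novik [14] and, for random phases, from off-the-grid sampling [15]. To our knowledge, a linear bound for (1) is new for every fixed $p\in(0,1]$, including linear programming.

Our construction borrows the clustering of columns on a curved surface from [14], the tagging of positions within a cell by directions from [13], and a geometrically shrinking cascade of checks from [16]. Section 2 proves the multiscale theorem. Section 3 constructs the ciphers and gives lower bounds.

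## 2. ERROR CORRECTION

We use the framework of [3, 4]. A cipher is an $m\times n$ matrix $A$ of rank $n<m$, with rows indexed by $I=\{0,\dots,m-1\}$. Its redundancy is $m-n$. A plaintext $f$ is received as $y=Af+e$. If the kernel of $B$ is the range of $A$, then (1) is equivalent to

$$\min_{\tilde f}\|y-A\tilde f\|_p^p.\tag{3}$$

Call $T\subset I$ *$p$-correctable* if $f$ is the unique minimizer of (3) for every $f$ and every $e$ supported in $T$. Put

$$E(h)=\|h_{T^c}\|_p^p-\|h_T\|_p^p .$$

Let $e$ be arbitrary, let $f^*$ minimize (3), and set $h=A(f-f^*)$. Then $\|e+h\|_p^p\le\|e\|_p^p$, and the triangle inequality for $\|\cdot\|_p^p$ gives

$$E(h)\le2\|e_{T^c}\|_p^p.\tag{4}$$

This yields the standard null space criterion [17]: $T$ is $p$-correctable if and only if $E(h)>0$ for every nonzero $h$ in the range of $A$. (For necessity, take $e=-h_T$.)

We need restricted isometry constants in block form [18]. Write $|\cdot|$ for the Euclidean norm. If $B$ acts on vectors $H=(H_c)$ with blocks $H_c\in\mathbb R^K$, let $\delta_S(B)$ be the least $\delta\ge0$ such that

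$$(1-\delta)|H|^2\le|BH|^2\le(1+\delta)|H|^2$$

whenever $H$ has at most $S$ nonzero blocks. For $K=1$ this is the constant in (2). For integers $k,L\ge1$ with $\delta_{L+k}(B)<1$, define

$$\gamma(B;k,L)=\Big(\frac kL\Big)^{1-p/2}\Big(\frac{1+\delta_L(B)}{1-\delta_{L+k}(B)}\Big)^{p/2}.\tag{5}$$

Next we describe the resolutions. Let $\mathcal P_0,\dots,\mathcal P_J$ be partitions of $I$ into *cells*. Each refines the one before, and $\mathcal P_J$ consists of singletons. Attach a unit vector $u_t\in\mathbb R^K$ to each $t\in I$. For $h\in\mathbb R^m$ and $c\subset I$, put

$$H_c=\sum_{t\in c}h(t)u_t,\qquad H^j=(H_c)_{c\in\mathcal P_j}.$$

The parity checks of level $j$ have the form $B_jH^j=0$. They are linear in $h$.

For $j\ge1$, we assume there is $\sigma_j\in(0,1]$ such that

$$1-\langle u_s,u_t\rangle^2\ge\sigma_j^2\tag{6}$$

whenever $s,t$ lie in the same cell of $\mathcal P_0$ but in different cells of $\mathcal P_j$. Define

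$$\omega(\sigma)=\tfrac12\max\{p\sigma^2,(1-p)\sigma^p\}\ge\sigma^2/4,$$

and set $\omega_0=1$ and $\omega_j=\omega(\sigma_j)$.

Finally, given $T$, let $r_0=|T|$. For $j\ge1$, let $r_j$ be the number of elements of $T$ that share their cell of $\mathcal P_{j-1}$ with another element of $T$. If $r_j=0$, put $\gamma_j=0$; no checks are then needed at level $j$. Otherwise put $\gamma_j=\gamma(B_j;r_j,L_j)$, for any $L_j$ for which (5) is defined.

**Theorem 2.1.** *Let $p\in(0,1]$ and $T\subset I$. In the setting above, suppose that $B_jH^j=0$ for $0\le j\le J$ and every $h$ in the range of $A$, and that*

$$\Gamma:=\gamma_0+3\sum_{j=1}^J\frac{\gamma_j}{\omega_j}<1.\tag{7}$$

*Then $T$ is $p$-correctable. Moreover, for arbitrary $e$, every minimizer $f^*$ of (3) satisfies*

$$\|A(f^*-f)\|_p^p\le\frac{4}{(1-\Gamma)\omega_J}\|e_{T^c}\|_p^p.\tag{8}$$

Take $J=0$, $K=1$, $u_t=1$ and $L_0=ar$, an integer as in the proof in [4]. Then (7) reads $1+\delta_{ar}<3(1-\delta_{(a+1)r})$, which is (2). Thus Chartrand's theorem is the one-level case.

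With more levels, the matrix $B_0$, which must handle all $r$ errors, may act on only $O(r)$ cells. The later matrices act on many more cells, but for typical $T$ the numbers $r_j$ decrease geometrically. This is what removes the logarithm.

The proof uses two lemmas. The first is the argument of [3, 4], written for blocks.

**Lemma 2.2.** *If $BH=0$ and $S$ is a set of at most $k$ blocks, then*

$$\sum_{c\in S}|H_c|^p\le\gamma(B;k,L)\sum_{c\notin S}|H_c|^p.$$

*Proof.* Sort the blocks outside $S$ by decreasing norm, and split them into consecutive groups $S_1,S_2,\dots$ of size $L$, the last possibly smaller. Then

$$\sqrt{1-\delta_{L+k}}\,|H_S|\le|BH_{S\cup S_1}|\le\sqrt{1+\delta_L}\sum_{i\ge2}|H_{S_i}|.$$

The ordering gives $|H_{S_i}|^p\le L^{p/2-1}\sum_{c\in S_{i-1}}|H_c|^p$ for $i\ge2$. Raise the display to the power $p$ and use subadditivity of $x^p$. The claim then follows from Hölder's inequality $\sum_{c\in S}|H_c|^p\le k^{1-p/2}|H_S|^p$. ∎

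The second lemma will be applied to a cell containing a single error.

**Lemma 2.3.** *Let $k\in g\subset I$, and put*

$$X=|H_g|^p+\|h_{g\setminus\{k\}}\|_p^p-|h(k)|^p.$$

*(a) Let $\sigma\in(0,1]$ and $F\subset g\setminus\{k\}$. If $1-\langle u_t,u_k\rangle^2\ge\sigma^2$ for all $t\in F$, then $X\ge\omega(\sigma)\|h_F\|_p^p$. In particular, $X\ge0$.*

*(b) If $H_g^\perp$ is the component of $H_g$ orthogonal to $u_k$, then $X\ge(1-p)|H_g^\perp|^p$.*

*Proof.* Taking the inner product of $H_g$ with $u_k$ gives

$$|h(k)|^p\le|H_g|^p+\sum_{t\in g\setminus\{k\}}|h(t)|^p|\langle u_t,u_k\rangle|^p.$$

Since $(1-\sigma^2)^{p/2}\le1-p\sigma^2/2$, we obtain $X\ge\frac12p\sigma^2\|h_F\|_p^p$.

For the remaining bounds, note that if $x_*$ is a largest member of a finite list of nonnegative numbers, then concavity gives

$$\Big(\sum_i x_i\Big)^p\le x_*^p+p\sum_{i\ne *}x_i^p.\tag{9}$$

Apply this to the list consisting of $x_0=|H_g|+\|h_{g\setminus(F\cup\{k\})}\|_1$ and the numbers $|h(t)|$, $t\in F$. Their sum is at least $|h(k)|$. Hence $X\ge(1-p)W$, where $W$ is the sum of the $p$th powers of all members except a largest one.

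If the omitted member is $x_0$, then $W=\|h_F\|_p^p$. If it is $|h(s)|$ with $s\in F$, project the definition of $H_g$ onto $u_k^\perp$ to get

$$\sigma|h(s)|\le x_0+\|h_{F\setminus\{s\}}\|_1.$$

Then $|h(s)|^p\le\sigma^{-p}W$, so $\|h_F\|_p^p\le2\sigma^{-p}W$. In both cases $X\ge\frac12(1-p)\sigma^p\|h_F\|_p^p$, which completes (a).

For (b), apply (9) to $|H_g|$ and the numbers $|h(t)|$, $t\in g\setminus\{k\}$. This gives

$$X\ge(1-p)\min\{|H_g|^p,\|h_{g\setminus\{k\}}\|_p^p\}.$$

Both terms in the minimum are at least $|H_g^\perp|^p$. ∎

*Proof of Theorem 2.1.* Fix $h$ in the range of $A$. For $k\in T$, let $j(k)$ be the first level at which the cell of $k$ contains no other element of $T$, and call that cell $g_k$. Any two cells are nested or disjoint, so the $g_k$ are pairwise disjoint.

Let $X_k$ be the quantity of Lemma 2.3 for $k\in g_k$, and define

$$Z=\sum_{t\notin\bigcup_kg_k}|h(t)|^p,\qquad V=Z+\sum_{k\in T}X_k,$$

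$$D_j=\sum_{k:\,j(k)=j}|H_{g_k}|^p,\qquad D=\sum_{j=0}^JD_j.$$

Then $E(h)=V-D$. Put $U=\max\{D,V\}$.

Let $S_j$ be the set of cells of $\mathcal P_j$ that contain some $k\in T$ with $j(k)\ge j$. There are at most $r_j$ of these, and they include every $g_k$ with $j(k)=j$. By Lemma 2.2, or trivially if $r_j=0$,

$$D_j\le\gamma_j\sum_{c\in\mathcal P_j\setminus S_j}|H_c|^p.\tag{10}$$

A cell of $\mathcal P_j$ that meets some $g_k$ with $j(k)\ge j$ contains it, and so belongs to $S_j$. Each cell in the sum (10) is therefore either disjoint from all the $g_k$, or contained in a $g_k$ with $j(k)<j$. Cells of the first kind contribute at most $Z$ in total. At level 0 there are no others, so

$$D_0\le\gamma_0U.\tag{11}$$

Now let $j\ge1$ and $j(k)<j$. Let $c_k\in\mathcal P_j$ be the cell of $k$, and put $F=g_k\setminus c_k$. The cells inside $F$ contribute at most $\|h_F\|_p^p$, while

$$|H_{c_k}|^p\le|H_{g_k}|^p+\|h_F\|_p^p.$$

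By (6) and Lemma 2.3(a), $\|h_F\|_p^p\le X_k/\omega_j$. Summing over $k$ in (10) gives

$$D_j\le\gamma_j\Big(Z+D+\frac2{\omega_j}\sum_kX_k\Big)\le\frac{3\gamma_j}{\omega_j}U.\tag{12}$$

Adding (11) and (12), we find $D\le\Gamma\max\{D,V\}$. Since $\Gamma<1$, this forces $D\le\Gamma V$, and so $E(h)\ge(1-\Gamma)V\ge0$.

Because $\mathcal P_J$ consists of singletons, Lemma 2.3(a) with $F=g_k\setminus\{k\}$ gives $V\ge\omega_J\|h_{T^c}\|_p^p$. (If $J=0$, these sets $F$ are empty.) Also, $E(h)\ge0$ implies $\|h\|_p^p\le2\|h_{T^c}\|_p^p$. Therefore

$$E(h)\ge\tfrac12(1-\Gamma)\omega_J\|h\|_p^p.$$

Together with (4), this proves (8). If $e$ is supported in $T$, then (8) gives $f^*=f$, since $A$ is injective. ∎

## 3. RANDOMLY LOCATED ERRORS

We now construct ciphers for which almost every support of size $r\ge1$ is correctable. Below, $C,C',c$ denote positive absolute constants.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $q\ge1$ be an integer and let $m-n\ge Cqr$. Then there is an $m\times n$ cipher such that all sets $T$ of size $r$, apart from a fraction at most*

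$$\min\big\{r^{-q},\ \exp\big(-r(r/m)^{1/q}\big)\big\},\tag{13}$$

*are $p$-correctable for every $p\in(0,1]$. For these $T$ and arbitrary $e$, every minimizer of (3) satisfies*

$$\|A(f^*-f)\|_p^p\le1600\,(m/r)^{1/q}\,\|e_{T^c}\|_p^p.\tag{14}$$

Take $q=1$ and a corruption rate $\rho=r/m$. The redundancy is then $C\rho m$, in place of order $\rho\log(1/\rho)\,m$, and the failure probability is at most $\exp(-\rho^2m)$. If the rows of $A$ are randomly permuted, (13) also bounds the failure probability for any one support chosen in advance.

For small $p$, the constant can be brought close to 2.

**Theorem 3.2.** *For each $\varepsilon\in(0,1]$ there is $p_0>0$, depending only on $\varepsilon$, with the following property. If $0<p\le p_0$, $r\ge8/\varepsilon$ and $m-n\ge(2+\varepsilon)r$, then there is an $m\times n$ cipher, depending on $p$, for which all but a fraction $1/r$ of the sets of size $r$ are $p$-correctable.*

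The next result limits what any cipher can do. Part (b) adapts the volume argument of [10, 19].

**Proposition 3.3.** *Let $A$ be any $m\times n$ cipher, with $m\ge2r$, and let $p\in(0,1]$.*

*(a) If more than half of the sets of size $r$ are $p$-correctable, then $m-n\ge2r$.*

*(b) Suppose that at least half of the sets $T$ of size $r$ satisfy $\|A(f^*-f)\|_p^p\le\Lambda\|e_{T^c}\|_p^p$ for all $f$, $e$ and minimizers $f^*$. Then*

$$(2\Lambda+3)^{(m-n)/p}\ge\tfrac12\Big(\frac m{4r}\Big)^{r/2}.$$

By (a), the factor 2 in Theorem 3.2 is optimal. By (b), if $m\ge256r$ and $q\le\log(m/r)$, then (14) on half of the supports requires $m-n\ge cpqr$. In that range, the tradeoff between redundancy and stability in Theorem 3.1 is therefore optimal up to a constant for each fixed $p$.

Both constructions use the same partitions. Let $\alpha\ge4$ be a power of two, and put

$$\beta=\alpha^3,\qquad Q=\beta^{2q+1},\qquad N_j=12rQ^{j+1}.$$

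Let $\mathcal P_j$ consist of the residue classes modulo $N_j$ in $I$. Empty classes are treated as zero blocks. Let $J\ge0$ be least with $N_J\ge m$. If $J\ge1$, then $12rQ^J<m$, so in all cases

$$\beta^J\le(m/r)^{1/q}.\tag{15}$$

Write $d_1(t),d_2(t),\dots$ for the base-$Q$ digits of $\lfloor t/N_0\rfloor$, least significant first. If $s,t$ share a cell of $\mathcal P_0$ but not of $\mathcal P_j$, then their digits first differ at an index $i\le j$.

Call a set $T$ of size $r$ *scattered* if $r_j\le b_j:=r\beta^{-j}$ for $1\le j\le J$.

**Lemma 3.4.** *(a) The fraction of sets of size $r$ that are not scattered is at most (13).*

*(b) There are matrices $B_1,\dots,B_J$, with at most $C'r(K+\log Q)/\alpha$ rows in total, such that $\gamma_j\le2\alpha^{-j}$ for $1\le j\le J$, every scattered $T$, and every $p\in(0,1]$.*

*Proof.* (a) We may assume $J\ge1$, so that $m\ge2r$. Fix $1\le j\le J$, and draw the elements of $T$ one at a time without replacement. Let $Y$ count the draws that land in an already occupied cell of $\mathcal P_{j-1}$. Then $r_j\le2Y$.

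An occupied cell has fewer than $m/N_{j-1}$ unused positions. Given the past, each draw is therefore counted with probability at most $2r/N_{j-1}=1/(6Q^j)$. With $\nu=\lfloor b_j/2\rfloor+1$, we have $\binom r\nu\le(3r/\nu)^\nu\le(6\beta^j)^\nu$, and hence

$$\Pr(r_j>b_j)\le\Pr(Y\ge\nu)\le\binom r\nu(6Q^j)^{-\nu}\le\beta^{-2qj\nu}.$$

Since $\beta^{j\nu}\ge\beta^j\nu>r/2$, this is at most $(2/r)^q\beta^{-qj}$. The sum over $j$ is at most $r^{-q}$.

By (15), $b_j\ge b:=r(r/m)^{1/q}$. So also $\beta^{-2qj\nu}\le\beta^{-j}\beta^{-b/2}\le\beta^{-j}\exp(-b)$, and the sum over $j$ is at most $\exp(-b)$.

(b) For $M\ge k$, the singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt M$, except with probability $2\exp(-x^2/2)$ [20]. A union bound over supports shows that, for $S\le N$, there is a matrix acting on $N$ blocks with

$$\delta_S\le\tfrac35\quad\text{and at most}\quad CS\big(K+\log(3N/S)\big)\ \text{rows}.\tag{16}$$

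If $b_j<1$, then $r_j=0$ for scattered $T$, and we use no checks at level $j$. Otherwise take $L_j=\lceil r\alpha^{-j}\rceil\le2r\alpha^{-j}$, and choose $B_j$ by (16) with $S=2L_j$ and $N=N_j$. Since $r_j/L_j\le\alpha^{-2j}$, formula (5) gives $\gamma_j\le2\alpha^{-j}$. The matrix $B_j$ has $O\big(r\alpha^{-j}(K+j\log Q)\big)$ rows, and summing over $j$ finishes the proof. ∎

*Proof of Theorem 3.1.* Take $\alpha=2^{20}$ and $K=1+\log_2Q$, so that $K=O(q)$. By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{K-1}$ has at least $2^{K-1}=Q$ points. Choose $v_0,\dots,v_{Q-1}$ from such a set, and define

$$x_t=\sum_{i\ge1}9^{-i}v_{d_i(t)},\qquad u_t=\frac{(1,x_t)}{\sqrt{1+|x_t|^2}}.$$

Then $|x_t|\le1/8$. If the digits of $s$ and $t$ first differ at index $i$, then $|x_s-x_t|\ge9^{-i}(\frac12-\frac28)=9^{-i}/4$. By Cauchy–Schwarz,

$$1-\langle u_s,u_t\rangle^2\ge\frac{|x_s-x_t|^2}{(1+|x_s|^2)(1+|x_t|^2)}.$$

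So (6) holds with $\sigma_j=9^{-j}/5$, and $\omega_j\ge81^{-j}/100$ for every $p$.

Choose $B_0$ by (16) with $S=17r$ and $N=N_0$, and put $L_0=16r$. Then $\gamma_0\le1/2$. Take the other $B_j$ from Lemma 3.4. There are $O(qr)$ checks in all. For $C$ large enough, their common kernel has dimension at least $n$, and we let the range of $A$ be any $n$-dimensional subspace of it.

For scattered $T$ and any $p\in(0,1]$,

$$\Gamma\le\tfrac12+600\sum_{j\ge1}(81/2^{20})^j<\tfrac34.$$

By (15), $1/\omega_J\le100\cdot81^J\le100(m/r)^{1/q}$. The result now follows from Theorem 2.1 and Lemma 3.4(a). ∎

*Proof of Theorem 3.2.* We keep the estimate (12), and obtain a substitute for (11) from fewer checks. Put $\eta=\varepsilon/32$, $q=1$ and $K=2$. Choose $\alpha$, depending only on $\varepsilon$, so large that the matrices of Lemma 3.4 have at most $8\eta r$ rows in total and

$$\frac{24}\eta\sum_{j\ge1}(2/\alpha)^j\le\eta.\tag{17}$$

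Then $Q$ and $N_0/r$ depend only on $\varepsilon$.

*The directions.* Set

$$\tau=\eta^{1/p},\qquad\theta_t=\tau\sum_{i\ge1}d_i(t)(2Q)^{-i},\qquad u_t=(\cos\theta_t,\sin\theta_t).$$

We have $0\le\theta_t\le\tau/2$. If the digits of $s$ and $t$ first differ at index $i$, then $|\theta_s-\theta_t|\ge\tau(2Q)^{-i}/2$. Thus (6) holds with $\sigma_j=\tau(2Q)^{-j}/4$. For $p$ small in terms of $\varepsilon$,

$$\omega_j\ge\tfrac12(1-p)\,\eta\,4^{-p}(2Q)^{-pj}\ge\eta2^{-j}/4.$$

For scattered $T$, Lemma 3.4(b), (12) and (17) then give, in the notation of the proof of Theorem 2.1,

$$\sum_{j\ge1}D_j\le\eta U.\tag{18}$$

*The checks of level 0.* Let $L=\lceil(1+8\eta)r\rceil$, $S=L+r$ and $M=\lceil(2+16\eta)r\rceil$. Since $4\eta r\ge1$, we have $M-S\ge4\eta r$.

Let $G$ be an $M\times2N_0$ standard Gaussian matrix. For some $R=R(\varepsilon)\ge1$, its operator norm is at most $R\sqrt M$ with probability greater than $1/2$. For $0<\zeta<1$, the unit vectors with at most $S$ nonzero *scalar* entries have a $(\zeta/R)$-net of size at most $2^{2N_0}(3R/\zeta)^S$. For each unit vector $x$, the chi-square Chernoff bound gives $\Pr(|Gx|\le2\zeta\sqrt M)\le(4\zeta)^M$.

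The product of these two bounds is at most $(C_\varepsilon\zeta^{4\eta})^r$, which is less than $1/2$ for a suitable $\zeta=\zeta(\varepsilon)$. Some realization $B_0=G/(R\sqrt M)$ therefore satisfies

$$(\zeta/R)|x|\le|B_0x|\le|x|$$

for every $S$-sparse $x$. With blocks of size one, it follows that

$$\gamma:=\gamma(B_0;r,L)\le(1+8\eta)^{-1+p/2}(2R^2/\zeta^2)^{p/2}.\tag{19}$$

The total number of checks is at most $M+8\eta r\le(2+\varepsilon)r$. We again choose the range of $A$ inside their common kernel.

*The bound on $D_0$.* Regard $H^0$ as a vector $z\in\mathbb R^{2N_0}$, so that $B_0z=0$. Let $\Sigma$ consist of the first coordinate of each cell of $\mathcal P_0$ containing exactly one element of $T$, and both coordinates of each cell containing two or more. Then $|\Sigma|\le r$.

Let $\Sigma^*$ index the $r$ entries of $z$ of largest magnitude. The norm of a block is at most $\sqrt2$ times the magnitude of its larger coordinate. So Lemma 2.2 gives

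$$D_0\le2^{p/2}\|z_{\Sigma^*}\|_p^p\le2^{p/2}\gamma\|z_{(\Sigma^*)^c}\|_p^p\le2^{p/2}\gamma\|z_{\Sigma^c}\|_p^p.$$

Because $|\sin\theta_t|^p\le\eta$, the cells disjoint from $T$ contribute at most $(1+\eta)Z$ to $\|z_{\Sigma^c}\|_p^p$. For a cell $g_k$ with $j(k)=0$, the second coordinate of $H_{g_k}$ has magnitude at most $|H_{g_k}^\perp|+\tau|H_{g_k}|$. By Lemma 2.3(b), it contributes at most

$$\frac{X_k}{1-p}+\eta|H_{g_k}|^p.$$

If $1/(1-p)\le1+\eta$, we conclude that

$$\|z_{\Sigma^c}\|_p^p\le(1+\eta)V+\eta D_0\le(1+2\eta)U.$$

As $p\to0$, the right side of (19) tends to $1/(1+8\eta)$, and $(1+2\eta)/(1+8\eta)<1-4\eta$. Hence $D_0\le(1-4\eta)U$ for $p\le p_0(\varepsilon)$.

With (18), this gives $D\le(1-3\eta)U$. The end of the proof of Theorem 2.1 now applies with $1-3\eta$ in place of $\Gamma$. So every scattered set is $p$-correctable, and Lemma 3.4(a) completes the proof. ∎

*Proof of Proposition 3.3.* (a) Choose a uniformly random pair of disjoint sets $T,T'$ of size $r$. With positive probability both are $p$-correctable. A nonzero $h$ in the range of $A$ supported in $T\cup T'$ would then satisfy $\|h_T\|_p<\|h_{T'}\|_p<\|h_T\|_p$. So no such $h$ exists, and $n+2r\le m$.

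(b) A fixed set of size $r$ shares at least $r/2$ elements with a fraction at most $2^r(r/m)^{r/2}$ of all such sets. Greedy selection therefore gives a family $\mathcal F$ of at least $\frac12(m/(4r))^{r/2}$ sets that satisfy the hypothesis and have pairwise symmetric differences larger than $r$.

Let $\mathcal B=\{z:\|z\|_p^p\le r/(2\Lambda+2)\}$. Suppose that $\mathbf 1_T+z$ and $\mathbf 1_{T'}+z'$ agree modulo the range of $A$, where $T,T'\in\mathcal F$ and $z,z'\in\mathcal B$. Both are then possible errors for the same $y$. If $w=y-Af^*$ is a minimizing residual, the hypothesis gives

$$\|w-\mathbf 1_T\|_p^p\le(\Lambda+1)\|z\|_p^p\le r/2,$$

and likewise for $T'$. Hence $\|\mathbf 1_T-\mathbf 1_{T'}\|_p^p\le r$, so $T=T'$.

The sets $\mathbf 1_T+\mathcal B$, $T\in\mathcal F$, thus have disjoint images in the quotient by the range of $A$, which has dimension $m-n$. All these images lie in the image of $(2\Lambda+3)^{1/p}\mathcal B$. Comparing volumes gives $|\mathcal F|\le(2\Lambda+3)^{(m-n)/p}$. ∎

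## 4. CONCLUSIONS

Distributing the restricted isometry condition over several resolutions lets $\ell^p$ minimization correct $r$ randomly located errors with $O(r)$ checks, whatever the ciphertext length. For small $p$ and large $r$, the redundancy approaches the least possible value $2r$. At fixed $p$, a set of exceptional supports is unavoidable at this redundancy once $m/r$ is large [10].

Our constants are large, so the gain over Gaussian ciphers is asymptotic in $m/r$, and we make no claim for the sizes tested in [4]. The best constant for a given $p$ remains open.
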